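# Short proofs of topological separations in iterative learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case and Kötzing showed that several restrictions on memory-limited language learning are *topological*: a class learnable in linear time without the restriction is unlearnable with it, even by an uncomputable learner. Their separations concern consistency, strong non-U-shapedness, counters and feedback queries, and each has its own construction. We reprove all four at full strength. The three for iterative learning follow from one family of finite languages and one text, on which every iterative learner of the family diverges. For feedback learning, a pigeonhole argument about a single step replaces a count of queries along a text.

*Keywords:* Inductive inference, Iterative learning, Non-computable learning, Topological separation

## 1. Introduction

In *learning in the limit* [6], a learner reads a listing, or *text*, of an unknown language and conjectures a program after each item. It succeeds if its conjectures settle on one program for the language. An *iterative* learner [15] sees only the current item and its own last conjecture, so it forgets whatever does not change its mind. For example, once it has settled on the set of even numbers, further even numbers leave no trace. If an odd number then arrives, it cannot tell which even numbers went by. Hiding data in this way is a classical technique [12,13].

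Case and Kötzing [4] say that a criterion $I$ *separates topologically* from a criterion $I'$ if some uniformly linear-time decidable class has a linear-time $I$-learner but no $I'$-learner, computable or not. They write $I'\subset_{\rm topo}I$ if, in addition, every class computably learnable under $I'$ is computably learnable under $I$. Their introduction announces four such separations among its main theorems, and we take these together as the theorem to be proved. We do not treat the collapse results of [4].

**Main Theorem** ([4, Theorems 4.5, 4.6, 4.7 and 4.9]).

1. $\mathbf{TxtItConsEx}\subset_{\rm topo}\mathbf{TxtItEx}$.
2. $\mathbf{TxtItSNUEx}\subset_{\rm topo}\mathbf{TxtItEx}$.
3. $\mathbf{TxtItEx}\subset_{\rm topo}\mathbf{TxtItCtrEx}$.
4. *For each $q>0$, $\mathbf{TxtFb}_q\mathbf{Ex}$ separates topologically from $\mathbf{TxtFb}_{q-1}\mathbf{Ex}^*$. Hence $\mathbf{TxtFb}_{q-1}\mathbf{Ex}\subset_{\rm topo}\mathbf{TxtFb}_q\mathbf{Ex}$.*

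For computable learners, the separations in (2), (3) and (4) go back to [3], [5] and [2], respectively. Consistent iterative learning is studied in [8]. Refinements and variants of (2) appear in [7,11], and of (3) in [10], all stated for computable learners. A recent three-language impossibility result [9] concerns learners confined to indices of the given collection, whereas our learners may store information in their choice of program. For (2) and (3), the two longest proofs in [4], we know of no other published topological proof.

Our proof uses finite languages $F_{k,0},F_{k,1},\ldots$, each with a private block of even numbers. Since the blocks can be hidden, an iterative learner can be made to conjecture these languages one after another *without being shown any block* (Lemma 3.2). This gives three lower bounds at once.

- Hiding the wrong block makes a conjecture inconsistent.
- A strongly non-U-shaped learner can be shown each block just after the matching conjecture, so it diverges on the *union* of the $F_{k,n}$.
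- With no block inserted, the learner diverges on the *pointwise limit* of the $F_{k,n}$.

We take three ideas from [4]: odd data that name an initial segment of the even numbers, blocks too large to fit below the counter, and the insertion of data after a correct conjecture. Our feedback class is a modification of theirs. The divergent text follows Gold's argument [6].

The savings are as follows. In [4], part (3) uses a marker element and a three-phase algorithm with five variables, one of them a set, and its lower bound uses two nested locking sequences. Here the counter itself decides when to give up finite conjectures, so no marker is needed and the learner keeps three numbers. The lower bound is one sentence after Lemma 3.2. Part (2) no longer needs its own recursive construction and inductive claim. Part (1), already short in [4], becomes a by-product. In part (4) we count the queries of one step only.

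## 2. Mathematical preliminaries

Our notation follows [4]. $W_e$ is the language enumerated by program $e$, and $\langle\cdot,\cdot\rangle$ is a bijection $\mathbb N^2\to\mathbb N$, computable and invertible in linear time.

A sequence is *over* $L$ if its entries lie in $L\cup\{\#\}$, where $\#$ is the pause symbol. Its *content* is the set of numbers occurring in it. A *text for* $L$ is an infinite sequence with content $L$. Juxtaposition denotes concatenation.

### 2.1. Learning criteria

A learner starts with an initial conjecture and updates it at each entry of a text. We consider three kinds of update.

- **It**: the new conjecture is a function of the previous conjecture and the current entry.
- **ItCtr**: it may also depend on the *counter*, the number of earlier entries.
- $\mathbf{Fb}_q$: from the previous conjecture and the current entry, the learner selects at most $q$ numbers, its *queries*. It is told which of them occurred earlier, and may use the answers in its update.

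The output "?" of [4], which means no change of hypothesis, is read as a repetition of the previous conjecture. We write $h^*(\sigma)$ for the conjecture of $h$ after the finite sequence $\sigma$.

The following requirements are imposed on every text for every language $L$ to be learned.

- **Ex**: the conjectures are eventually equal to one $e$, and $W_e=L$.
- $\mathbf{Ex}^*$: the same, except that $W_e$ may differ finitely from $L$.
- **Cons**: each conjectured language contains all numbers read so far.
- **SNU**: a conjecture $e$ with $W_e=L$ is never changed.

The inclusions in the Main Theorem are immediate, since a requirement can be dropped and a counter or an extra query can be left unused. Only the separations need proof.

**Linear time.** Claims about linear-time learners presuppose a programming system in which a constant can be written into a fixed program, and read back, in linear time. The usual systems have this property (see [14]), and [4] uses it tacitly.

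Each language below is named by a tag and at most three numbers, and invalid names denote the set of even numbers. Each learner we construct has a *state*, a tuple of bounded length which determines such a name. Its conjecture is a fixed program with the state written into it, so it converges when its state does. Membership tests, state updates and queries each take a bounded number of pairings, unpairings, additions, subtractions, halvings and comparisons. Thus all our classes are uniformly linear-time decidable, and all learners we construct run in linear time. Where no update is specified, the conjecture is kept.

## 3. Topological constraints

Nothing in this section assumes that a learner is computable. Call a finite sequence $\sigma$ over $L$ *locking* for $h$ on $L$ if $h^*(\sigma\tau)=h^*(\sigma)$ for all finite $\tau$ over $L$. Its extensions over $L$ are then locking too.

**Lemma 3.1** (Blum and Blum [1]). *If $h$ converges on every text for $L$, then every finite sequence over $L$ extends to a locking sequence for $h$ on $L$.*

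**Proof.** Otherwise, extend the given sequence forever, alternately by a sequence over $L$ that changes the conjecture and by the next entry of a fixed text for $L$. The result is a text for $L$ on which $h$ diverges. □

Let $E$ be the set of even numbers and $E_k=\{2x\mid x<k\}$. Put
$$a_k(n,i)=2(k+\langle n,i\rangle),\qquad b_k(n)=2\langle k,n\rangle+1.$$
An odd number $b_k(n)$ reveals $k$ and $n$. Once $k$ is known, an even number $a_k(n,i)$ reveals $n$ and $i$. Define
$$A_{k,n}=\{a_k(n,i)\mid i\le n\},\qquad F_{k,n}=E_k\cup A_{k,n}\cup\{b_k(0),\ldots,b_k(n)\},$$
$$\mathcal F=\{E\}\cup\{F_{k,n}\mid k,n\in\mathbb N\}.$$
For fixed $k$, the *blocks* $A_{k,n}$ are pairwise disjoint subsets of $E\setminus E_k$, and $|A_{k,n}|=n+1$. The union and the pointwise limit of $F_{k,0},F_{k,1},\ldots$ are, respectively,
$$U_k=\bigcup_n F_{k,n},\qquad L_k=E_k\cup\{b_k(n)\mid n\in\mathbb N\}.$$
When $k$ is fixed, $\alpha_n$ denotes the increasing listing of $A_{k,n}$.

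**Lemma 3.2.** *Let $h$ $\mathbf{TxtItEx}$-learn $\mathcal F$. There are a number $k$, a finite sequence $\sigma$ with content $E_k$, and sequences $\rho_n=b_k(n)\#^{r_n}$ such that, for each $n$,*
$$e_n:=h^*(\sigma\rho_0\cdots\rho_n)=h^*(\sigma\alpha_n\rho_0\cdots\rho_n)$$
*is a program for $F_{k,n}$.*

**Proof.** Take a locking sequence $\sigma$ for $h$ on $E$, extended so that its content is some $E_k$. Then $h^*(\sigma\alpha_n)=h^*(\sigma)$. As $h$ is iterative, the displayed equality holds for any choice of the $\rho_n$.

Given $\rho_0,\ldots,\rho_{n-1}$, the sequence $\sigma\alpha_n\rho_0\cdots\rho_{n-1}b_k(n)\#^\infty$ is a text for $F_{k,n}$. Choose $r_n$ so that $h$ is correct after $r_n$ of its final pauses. □

The $e_n$ are pairwise distinct, because the $F_{k,n}$ are.

## 4. Topological separations

We prove the four parts of the Main Theorem in order.

### 4.1. Iterative learning

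The three witnesses are $\mathcal F$ itself, $\mathcal F$ with the unions, and $\mathcal F$ with the limits. Each lower bound uses the notation of Lemma 3.2, applied to the supposed learner $h$.

**Theorem 4.1.** $\mathbf{TxtItConsEx}\subset_{\rm topo}\mathbf{TxtItEx}$.

**Proof.** The following iterative learner $h_0$ learns $\mathcal F$. It conjectures $E$ until the first odd number, which reveals $k$. From that entry on it stores $k$ and the largest $m$ such that $b_k(m)$ has been read, and conjectures $F_{k,m}$.

Let $h$ be any iterative learner for $\mathcal F$. The sequence $\sigma\alpha_1\rho_0$ begins a text for $F_{k,1}$. As $\sigma$ is locking on $E$, the conjecture after this sequence is $e_0$. But $F_{k,0}$ omits the block $A_{k,1}$, which has been read. So $h$ is not consistent. □

**Theorem 4.2.** $\mathbf{TxtItSNUEx}\subset_{\rm topo}\mathbf{TxtItEx}$.

**Proof.** We use $\mathcal F\cup\{U_k\mid k\in\mathbb N\}$.¹ The learner acts as $h_0$, but once it knows $k$ it also stores the number of the first block it then meets. If it meets a different block afterwards, it conjectures $U_k$ for good.

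On $E$ it never changes its conjecture. On $F_{k,n}$ it meets at most one block, so it converges to $F_{k,n}$. On $U_k$ infinitely many blocks appear after the first odd number, so it converges to $U_k$.

Suppose $h$ $\mathbf{TxtItSNUEx}$-learns the class. On the text $\sigma\alpha_n\rho_0\cdots\rho_n\alpha_n\#^\infty$ for $F_{k,n}$, it holds the correct conjecture $e_n$ just before the second $\alpha_n$. By **SNU**, reading $\alpha_n$ therefore takes $e_n$ to $e_n$. By definition, reading $\rho_{n+1}$ takes $e_n$ to $e_{n+1}$. Hence $h$ outputs every $e_n$ on
$$\sigma\,\rho_0\alpha_0\,\rho_1\alpha_1\,\rho_2\alpha_2\cdots.$$
This is a text for $U_k$, a contradiction. □

¹ The language $L_1$ in the printed proof of [4, Theorem 4.6] contains the odd data for all $k$, while the text built there lists them for one $k$. That language has to be split into one for each $k$, like our $U_k$.

**Theorem 4.3.** $\mathbf{TxtItEx}\subset_{\rm topo}\mathbf{TxtItCtrEx}$.

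**Proof.** We use $\mathcal F\cup\{L_k\mid k\in\mathbb N\}$. The learner acts as $h_0$, but it also stores the counter value $c$ at the first odd number, and it caps $m$ at $c$. It conjectures $F_{k,m}$ while $m<c$, and $L_k$ when $m=c$. There is one exception: if, knowing $k$, it reads an element of a block $A_{k,n}$, it conjectures $F_{k,n}$ for good.

On $E$ it never changes its conjecture. On $L_k$ the exception never applies and $m$ reaches $c$, so it converges to $L_k$. On $F_{k,n}$ it is correct if the exception ever applies. Otherwise all $n+1$ elements of $A_{k,n}$ were among the first $c$ entries. Then $n<c$, so $m$ settles at $n$ and the learner converges to $F_{k,n}$.

An iterative learner for the class would output every $e_n$ on the text $\sigma\rho_0\rho_1\cdots$ for $L_k$, a contradiction. □

### 4.2. Feedback learning

A feedback learner can recover a hidden number by asking for it. We arrange that a single entry is its only chance to ask about $q$ candidates.

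**Theorem 4.4.** *For each $q>0$, $\mathbf{TxtFb}_q\mathbf{Ex}$ separates topologically from $\mathbf{TxtFb}_{q-1}\mathbf{Ex}^*$.*

**Proof.** The class consists of $E$, all $L_k$, and the finite languages
$$G_{k,n,i}=E_k\cup\{b_k(j)\mid j<t\}\cup\{b_k(n),a_k(n,i)\},$$
where $k,t,s\in\mathbb N$, $n=\langle t,s\rangle$ and $i<q$.

The learner conjectures $E$ until an odd number reveals $k$, and then $L_k$. On reading any $b_k(n)$ it queries $a_k(n,0),\ldots,a_k(n,q-1)$. As soon as it knows $k$ and some $a_k(n,i)$ with $i<q$ is read or confirmed by a query, it conjectures $G_{k,n,i}$ for good.

On $E$ and $L_k$ this last rule never applies. On $G_{k,n,i}$ it can apply only to $a_k(n,i)$, and it does apply: that number either precedes the first $b_k(n)$ and is confirmed there, or follows it and is read. So the class is $\mathbf{TxtFb}_q\mathbf{Ex}$-learnable.

Suppose $h$ $\mathbf{TxtFb}_{q-1}\mathbf{Ex}^*$-learns the class. By Lemma 3.1, choose $\sigma$ locking on $E$, with content $E_k$ for some $k$. Then choose $\sigma\tau$ locking on $L_k$, with content $E_k\cup\{b_k(j)\mid j<t\}$ for some $t$. Let $e=h^*(\sigma\tau)$. Since $\sigma\tau$ extends to a text for $L_k$, the set $W_e$ differs finitely from $L_k$ and is infinite.

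Only finitely many numbers are queried on $\sigma\tau\#$. Choose $n=\langle t,s\rangle$ so that none of them has the form $a_k(n,i)$, and run $h$ on
$$\sigma\,\tau\,b_k(n)\,\#^\infty.$$
After $\sigma\tau$ the conjecture stays $e$, so each final pause repeats the queries of the last step on $\sigma\tau\#$. Thus only the displayed entry $b_k(n)$ can prompt a query of the form $a_k(n,i)$. It prompts at most $q-1$ queries, so some $x=a_k(n,i)$ with $i<q$ is never queried.

Insert $x$ directly after $\sigma$. Reading it does not change the conjecture, since $x\in E$. By induction, every later step has the same queries, answers and conjecture as before, because the two histories differ only in $x$. So $h$ converges to $e$ on $\sigma\,x\,\tau\,b_k(n)\,\#^\infty$. This is a text for the finite language $G_{k,n,i}$, while $W_e$ is infinite, a contradiction. □

## 5. Conclusion

The three separations for iterative learning have a common cause: a learner that may have missed a block must be willing to conjecture the corresponding finite language without seeing the block. A counter bounds the size of a missed block, which makes the limits $L_k$ learnable. A change of program without a change of language records a block that is seen, which makes the unions $U_k$ learnable.

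All our witnesses contain finite languages. For the feedback hierarchy above one query this is unavoidable, by [4, Theorem 4.11].
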